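# The Shuffle Gaussian Mechanism on a Given Database, at Every Rényi Order

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the Rényi differential privacy (RDP) of the shuffle Gaussian mechanism depends on the other users' records when the order $\lambda$ may be arbitrarily large. Let $\Delta$ be the largest distance from the database to the convex hull of the permutations of a database in which the user's record has been replaced. For fixed noise level $\sigma$ and dimension, every database of $n$ bounded records satisfies

$$
\epsilon(\lambda)\asymp\begin{cases}\lambda/n,&\lambda\lesssim\Delta^{-2},\\ \lambda\Delta^2,&\lambda\gtrsim\Delta^{-2}\log^2n,\end{cases}
\qquad\qquad \lim_{\lambda\to\infty}\frac{\epsilon(\lambda)}{\lambda}=\frac{\Delta^2}{2\sigma^2}.
$$

The user's zero-concentrated DP (zCDP) parameter is $\Theta(\Delta^2)$. It is $O(1/k)$ if her record has Tukey depth $k$, although shuffling gives no zCDP amplification in the worst case. The bounds hold uniformly in the dimension after adding $n^{-1+o(1)}$ to $\Delta^2$ in the upper estimates. Finally, we show that $k$ dummy reports at each vertex of a polytopal data domain give worst-case zCDP of order exactly $1/k$, whatever the number of users.

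## 1 Introduction

In the shuffle model of differential privacy (DP) [2, 3], users randomize their own records, and a shuffler hides who sent which report. When the randomizer adds Gaussian noise, the protocol is called the shuffle Gaussian mechanism.

Gaussian noise is usually accounted for with RDP [4]. Large Rényi orders control the far tail of the privacy loss. A bound $\epsilon(\lambda)\le\rho\lambda$ at all orders is $\rho$-zCDP [5], the guarantee enjoyed by the central Gaussian mechanism.

Liew and Takahashi [1] computed the divergence of the shuffled output on $(1,0,\dots,0)$ from that on $(0,\dots,0)$. For integer $\lambda\ge2$ it equals

$$
\frac1{\lambda-1}\log\Bigg(\frac{e^{-\lambda/2\sigma^2}}{n^\lambda}\sum_{k_1+\dots+k_n=\lambda}\binom{\lambda}{k_1,\dots,k_n}e^{\sum_ik_i^2/2\sigma^2}\Bigg).\tag{1}
$$

They bounded it by the unshuffled value $\lambda/2\sigma^2$, and named its evaluation at large $\lambda$ as an open problem. At fixed order, (1) is $O(1/n)$. However, the $n$ terms with some $k_i=\lambda$ already make it at least $\lambda/2\sigma^2-\log n$. The benefit of shuffling therefore disappears beyond order about $\sigma^2\log n$, and no worst-case analysis can restore it.

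In this pair the user is an outlier. We ask: *on a given database, up to which order does amplification last, and how much of it remains afterwards?*

We answer both parts with one geometric quantity, the *hull distance* $\Delta$ of Definition 2. Full amplification lasts up to order $\Delta^{-2}$, within a factor $\log^2n$. After that, the mechanism behaves like a Gaussian mechanism of sensitivity $\Delta$. Apart from boundedness, nothing is assumed about the records.

**Related work.** The RDP bounds of [6, 7] concern pure locally private randomizers, which excludes Gaussian noise. Takagi and Liew [8] cover Gaussian noise, with worst-case $(\epsilon,\delta)$ asymptotics for $\epsilon=O(\sqrt{\log n/n})$. Han and Niles-Weed [9] allow arbitrary other records and bound the total variation distance by $O(n^{-1/2})$. Shvets [10] finds the leading constant on a given binary database for finite-output randomizers. To our knowledge, none of the existing analyses determines the large-order behavior on a given database, or gives zCDP amplification for the Gaussian randomizer.

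The pair in (1) also arises in random allocation [11]. Its transition is that of the moments of the random energy model [12], and a similar one occurs under subsampling [13]. We use the per-instance viewpoint of Wang [14]. The squared hull distance is a barycentric weak transport cost in the sense of [15]. Our proofs use the convexity argument behind Muirhead's inequality [16] and the alternating-path switching familiar from monomer–dimer theory [17].

**Paper organization.** Section 2 gives the definitions. Section 3 contains the main results and estimates of $\Delta$. Section 4 derives a worst-case guarantee. The longest proof is in the Appendix.

## 2 Preliminaries

**Problem formulation.** Let $n\ge2$ and $D=(x_1,\dots,x_n)$, with each $x_i$ in the unit ball of $\mathbb R^d$. User $i$ independently reports $Y_i\sim\mathcal N(x_i,\sigma^2I_d)$, and $\mathcal M(D)$ lists the reports in uniformly random order.

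We follow user 1 and write $a=x_1$. For $b$ in the unit ball, put $D^b=(b,x_2,\dots,x_n)$. Databases are treated as vectors of $\mathbb R^{nd}$ with Euclidean norm $|\cdot|$.

**Definition 1 (RDP and zCDP on a database).** For $\lambda>1$, let $D_\lambda(P\|Q)=\frac1{\lambda-1}\log\mathbb E_P[(dP/dQ)^{\lambda-1}]$, and set

$$
\epsilon_D(\lambda)=\sup_{|b|\le1}D_\lambda\big(\mathcal M(D)\,\|\,\mathcal M(D^b)\big),\qquad \rho_D=\sup_{\lambda>1}\frac{\epsilon_D(\lambda)}\lambda .
$$

These control the privacy loss when the true database is $D$. Their suprema over $D$ are the usual RDP and zCDP parameters. We use without comment that $D_\lambda$ is nondecreasing in $\lambda$, jointly quasi-convex, and not increased by post-processing [18].

**Definition 2 (Hull distance).** Let $\mathcal K(x)$ be the convex hull of the $n!$ reorderings of a database $x$. By Birkhoff's theorem, it consists of the vectors $Bx$ with $B$ doubly stochastic. Set

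$$
\Delta_b=\operatorname{dist}\big(D,\mathcal K(D^b)\big),\qquad\Delta=\sup_{|b|\le1}\Delta_b .
$$

All points of $\mathcal K(D^b)$ have the same sum of records, and some $b$ has $|a-b|\ge1$. Hence $1/n\le\Delta^2\le4$.

**Lemma 1 (Muirhead [16]).** For $y\in\mathbb R^{nd}$, let $\operatorname{per}_x(y)=\sum_\pi\exp\sum_i\langle x_i,y_{\pi(i)}\rangle$. If $z\in\mathcal K(x)$, then $\operatorname{per}_z(y)\le\operatorname{per}_x(y)$.

*Proof.* The function $x\mapsto\operatorname{per}_x(y)$ is convex and invariant under reordering. ∎

**Conventions.** In the proofs of Theorems 1 and 2, we divide records and reports by $\sigma$. The noise is then standard, the records lie in the ball of radius $R=1/\sigma$, and $\Delta$ is rescaled accordingly. We write $p_x$ for the density of $\mathcal N(x,I_d)$, and

$$P=\mathcal M(D),\qquad Q=\mathcal M(D^b),\qquad L=dP/dQ.$$

Constants $c,C>0$ depend only on $\sigma$ and may change from line to line.

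## 3 The RDP of shuffle Gaussian on a given database

We begin with explicit bounds that determine the curve at large orders. We then treat small orders, and combine the two results.

**Theorem 1 (Large orders).** For all $n,d,\sigma,D,b$ and $\lambda>1$,

$$
\frac{(\lambda-1)\Delta_b^2}{10\sigma^2}-3\log^2n\;\le\;D_\lambda\big(\mathcal M(D)\,\|\,\mathcal M(D^b)\big)\;\le\;\frac{4\lambda\Delta_b^2+9}{2\sigma^2}.\tag{2}
$$

Moreover, the divergence divided by $\lambda$ tends to $\Delta_b^2/2\sigma^2$ as $\lambda\to\infty$, uniformly in $b$.

*Proof.* Let $BD^b$ be the projection of $D$ onto $\mathcal K(D^b)$, with $B$ doubly stochastic. Put $u=D-BD^b$. Then $|u|=\Delta_b$, and

$$
\langle u,z\rangle\le\langle u,D\rangle-\Delta_b^2\qquad\text{for all }z\in\mathcal K(D^b).\tag{3}
$$

*The limit.* The density of $\mathcal M(x)$ is $e^{-|x|^2/2}\operatorname{per}_x(y)$ times a factor independent of $x$. If $z=D-v$ lies in $\mathcal K(D^b)$, Lemma 1 gives $\mathcal M(z)\le e^{(|D^b|^2-|z|^2)/2}Q$ pointwise. Also $D_\lambda(P\|\mathcal M(z))\le\lambda|v|^2/2$, because shuffling is post-processing. Therefore

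$$
D_\lambda(P\|Q)\le\frac{\lambda|v|^2}2+\frac{|D^b|^2-|D-v|^2}2.\tag{4}
$$

Taking $v=u$ gives $D_\lambda(P\|Q)\le\lambda\Delta_b^2/2+nR^2/2$.

For the converse, let $\Phi(y)=\max_\pi\exp\sum_i\langle u_i,y_{\pi(i)}\rangle$. Hölder's inequality gives

$$
D_\lambda(P\|Q)\ge\tfrac\lambda{\lambda-1}\log\mathbb E_P\Phi^{\lambda-1}-\log\mathbb E_Q\Phi^\lambda .
$$

Keeping only the true assignment of reports, the first term is at least $\lambda\langle u,D\rangle+\lambda(\lambda-1)\Delta_b^2/2$. Replacing the maximum by a sum and using (3),

$$
\log\mathbb E_Q\Phi^\lambda\le\log n!+\lambda\big(\langle u,D\rangle-\Delta_b^2\big)+\lambda^2\Delta_b^2/2 .
$$

Thus $D_\lambda(P\|Q)\ge\lambda\Delta_b^2/2-\log n!$, and the limit follows.

*The upper bound.* We modify $u$ so that the second term of (4) is bounded. Put $\gamma_i=|u_i|/2R\le1$. Consider the Markov chain on $[n]$ which, from $i$, jumps to $1$ with probability $\gamma_i$ and otherwise takes a step of $B$. Call its transition matrix $\tilde B$.

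Let $g_i$ be the expected number of visits to $i$ during one excursion from $1$, so that $g_1=1$ and $g\tilde B=g$. For the doubly stochastic chain $B$, these expectations are $0$ or $1$. The extra jumps only shorten the excursion, so $g_i\le1$. An excursion contains at most one extra jump, so $\sum_ig_i\gamma_i\le1$.

The matrix $B'_{il}=g_i\tilde B_{il}+(1-g_i)\mathbf 1_{i=l}$ is doubly stochastic. The vector $v=D-B'D^b$ satisfies

$$
v_i=g_i\big[(1-\gamma_i)u_i+\gamma_i(x_i-b)\big],\qquad |v_i|\le2g_i|u_i| .
$$

Hence $|v|\le2\Delta_b$ and $\sum_i|v_i|\le4R$. It follows that $|D^b|^2-|D-v|^2\le|b|^2+2\langle D,v\rangle\le9R^2$. Now apply (4).

*The lower bound.* Assume $\Delta_b>0$. Duality for the assignment problem gives affine functions $A_j(x)=\langle u_j,x\rangle+\alpha_j$ and a permutation $\pi$ such that $A_{\pi(i)}$ attains $\varphi=\max_jA_j$ at the $i$-th record of $D^b$. By (3),

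$$
\varphi(b)+\sum_{i\ge2}\varphi(x_i)\le\langle u,D\rangle+\sum_j\alpha_j-\Delta_b^2\le\sum_{i\ge1}\varphi(x_i)-\Delta_b^2 .
$$

So $\varphi(a)-\varphi(b)\ge\Delta_b^2$. Let $s_j=\max\{|u_j|,\Delta_b/\sqrt n\}$, $r=2\log_2n$ and $\theta>0$. Define

$$
f(y)=\sum_js_j^{-r}e^{\theta A_j(y)-\theta^2|u_j|^2/2},\qquad F(x)=\int fp_x=\sum_js_j^{-r}e^{\theta A_j(x)} .
$$

Since $\Delta_b/\sqrt n\le s_j\le\Delta_b$,

$$
\log\frac{F(a)}{F(b)}\ge\theta\Delta_b^2-(1+r/2)\log n\ge\theta\Delta_b^2-3\log^2n .
$$

Let $\nu$ be $P$ tilted by $\prod_if(Y_i)$. By Jensen's inequality,

$$\mathbb E_\nu\log L\ge-\log\mathbb E_\nu[1/L]=\log\big(F(a)/F(b)\big).$$

Under the tilt the reports remain independent. Report $i$ has law $\sum_j\beta_{ij}\mathcal N(x_i+\theta u_j,I_d)$, where $\beta_{ij}=s_j^{-r}e^{\theta A_j(x_i)}/F(x_i)$. For $i\ge2$ we have $\beta_{ij}\le(s_{\pi(i)}/s_j)^r$, and so

$$
\sum_j\beta_{ij}s_j^2\le\Big(\sum_j\beta_{ij}s_j^r\Big)^{2/r}\le n^{2/r}s_{\pi(i)}^2=2s_{\pi(i)}^2 .
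$$

For $i=1$ the left side is at most $\Delta_b^2$. Since $\sum_js_j^2\le2\Delta_b^2$, convexity of relative entropy gives $\mathrm{KL}(\nu\|P)\le5\theta^2\Delta_b^2/2$. The Donsker–Varadhan inequality now yields

$$
D_\lambda(P\|Q)\ge\mathbb E_\nu\log L-\frac{\mathrm{KL}(\nu\|P)}{\lambda-1}\ge\theta\Delta_b^2-\frac{5\theta^2\Delta_b^2}{2(\lambda-1)}-3\log^2n .
$$

Take $\theta=(\lambda-1)/5$. ∎

For $\lambda\le\Delta^{-2}$, Theorem 1 bounds the divergence only by a constant. The next theorem shows that, up to a constant multiple of this order, the shuffled reports are as private as their sum, within a constant factor.

**Theorem 2 (Small orders).** There are $c,C>0$, depending only on $\sigma$, with the following property. Put

$$
w=\min\{\sqrt d,\sqrt{\log n}\},\qquad\kappa=\Delta^2+e^{Cw}/n .
$$

Then for every $n$, $d$, $D$ and $1<\lambda\le c/\kappa$,

$$
\frac\lambda{2n\sigma^2}\le\epsilon_D(\lambda)\le\frac{C\lambda}n .
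$$

*Proof sketch.* The lower bound comes from the sum of the reports. For the upper bound, we separate reports that fall far from the data from the rest. The nearby reports leak at rate $1/n$. The main step bounds the posterior probability that user 1 sent a far report, essentially by $\kappa$ times the total squared size of the far reports. This uses Lemma 1 and a superadditivity property of matchings. The full proof is in Appendix A. ∎

For fixed $d$ we have $\kappa=O(\Delta^2)$, because $\Delta^2\ge1/n$. In every dimension, $\kappa\le\Delta^2+n^{-1+o(1)}$.

**Corollary 1 (zCDP on every database).**

$$
\frac{\Delta^2}{2\sigma^2}\le\rho_D\le C\kappa .
$$

In particular, $\rho_D=\Theta(\Delta^2)$ for fixed $\sigma$ and $d$, uniformly in $n$ and $D$.

*Proof.* The lower bound is the limit in Theorem 1. For the upper bound, use Theorem 2 when $\lambda\le c/\kappa$. When $\lambda>c/\kappa$, the additive constant in (2) is at most $C\lambda\kappa$. ∎

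### 3.1 Evaluating the hull distance

For a given $b$, $\Delta_b^2$ is the value of a convex quadratic program. Often simple estimates suffice. We say that $a$ has *Tukey depth* at least $k$ if every closed halfspace containing $a$ contains at least $k$ of the records $x_2,\dots,x_n$.

**Lemma 2.**

(a) If $a$ has Tukey depth at least $k\ge1$, then $\Delta^2\le4/k$.

(b) Let $e$ be a unit vector and $h>0$. Suppose the halfspace $\{x:\langle x,e\rangle>\langle a,e\rangle-h\}$ contains at most $k$ records of $D$ and does not contain $b$. Then $\Delta_b^2\ge h^2/k$.

*Proof.* (a) Consider the convex combinations $\sum_{i\ge2}\mu_ix_i$ with all $\mu_i\le1/k$, which form a zonoid region [19]. Its support function in direction $e$ is the mean of the $k$ largest values $\langle x_i,e\rangle$, $i\ge2$. This is at least $\langle a,e\rangle$, so $a$ is such a combination.

Set $z_1=a$ and $z_i=(1-\mu_i)x_i+\mu_ib$ for $i\ge2$. Then $z\in\mathcal K(D^b)$, and $|D-z|^2\le4\sum_i\mu_i^2\le4/k$.

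(b) Let $J$ index the records in the halfspace. Every reordering $z$ of $D^b$, and hence every $z\in\mathcal K(D^b)$, satisfies $\sum_{i\in J}\langle x_i-z_i,e\rangle\ge h$. Apply Cauchy–Schwarz. ∎

Three examples show the range of behavior, for fixed $\sigma$ and $d$.

- **Outliers.** If $a$ is at distance $h$ from the convex hull of the other records, then $\rho_D\ge h^2/2\sigma^2$, however large $n$ is. The pair in (1) is of this kind.
- **Deep users.** If $a$ has depth proportional to $n$, then $\epsilon_D(\lambda)\asymp\lambda/n$ at every order.
- **Binary data.** Suppose the records are $\pm1$ and exactly $k$ of them, counting her own, equal $a$. Then $\Delta^2=4/k$. Part (b) gives the lower bound, and averaging those $k$ entries of $D^b$ gives the upper bound. The limiting slope is exactly $2/(k\sigma^2)$.

## 4 An Extension of the Shuffle Gaussian

The parameter $\rho_D$ depends on private data. A protocol can enforce depth, however, and so obtain a guarantee for all databases. Dummy reports are a familiar way to supply a privacy blanket [20]. Corollary 1 shows where to put them and how many are needed.

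Suppose the users' records lie in a polytope inside the unit ball, with $v$ vertices and diameter $h>0$. The *anchored* mechanism adds $k\ge1$ public records at each vertex. These are noised and shuffled with the rest, and their noise is kept secret.

**Theorem 3 (Anchored shuffle Gaussian).** For any number of users, the worst-case zCDP parameter $\rho$ of the anchored mechanism satisfies

$$
\frac{h^2}{2\sigma^2(vk+1)}\le\rho\le\frac{C(\sigma,d)}k .
$$

The lower bound holds for every placement of $vk$ fixed dummy records in the ball.

*Proof.* A closed halfspace containing a point of the polytope contains a vertex. Every user therefore has depth at least $k$, and Lemma 2(a) and Corollary 1 give the upper bound.

For the lower bound, let $a,b$ realize the diameter, and give all other users the record $b$. Lemma 2(b) gives $\Delta_b^2\ge h^2/(vk+1)$. Apply the limit in Theorem 1. ∎

By quasi-convexity, the upper bound also holds for the subsampled and check-in protocols considered in [1], provided that the anchors always participate.

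The server can subtract the known sum of the anchors. With $n$ scalar users and $k=n$, this triples the variance of the estimated sum and improves the worst-case zCDP parameter from $\Theta(1)$ to $\Theta(1/n)$.

## 5 Conclusion

The hull distance determines the zCDP of the shuffle Gaussian mechanism on every database, up to a constant for fixed $\sigma$ and $d$. It likewise determines the whole RDP curve outside a window of ratio $O(\log^2n)$.

Some questions remain. The term $3\log^2n$ in (2) cannot be replaced by a constant, since (1) tends to zero at each fixed order. We do not know whether $O(\log n)$ suffices. We also do not know whether the factor $e^{Cw}$ can be removed. Finally, the constants in Theorem 2 are not optimized and deteriorate as $\sigma\to0$, so the theorem is not yet a numerical accountant.

# Supplementary Material

## A Proof of Theorem 2

We work in the rescaled units of Section 2. Fix $b$ and put $\kappa=\Delta^2+e^{288Rw}/n$. Rescaling changes $\kappa$ by at most a constant factor.

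Expectations are taken with $Y_i\sim p_{x_i}$, and $\mathcal S$ denotes the multiset of reports. Put

$$X=1/L-1,\qquad X_-=\max\{-X,0\}.$$

Then $\mathbb EX=0$ and $X_-\le1$. The goal is an exponential moment bound for $X_-$.

### A.1 Swapping two reports

In this subsection, $Y_0,\dots,Y_m$ are independent with densities $q_0,\dots,q_m$, and $q'$ is another density. All these densities are positive on the same set. Let $\Lambda$ be the likelihood ratio of the multiset of reports when $q_0$ is replaced by $q'$. Put $g_l=(q'-q_0)/q_l$, so that $\mathbb Eg_l(Y_l)=0$.

**Lemma 3.** Split $[m]$ into $I\ne\emptyset$ and $J$. For $l\in I$, let $\Lambda_l$ be the likelihood ratio of the multiset $\{Y_j:j\in J\cup\{0\}\}$ when $q_0$ is replaced by $q_l$. Then $\Lambda-1$ is the conditional expectation, given the multiset of all reports, of

$$
W=\frac1{|I|}\sum_{l\in I}g_l(Y_l)\Lambda_l .
$$

*Proof.* Let $\Phi$ be bounded and symmetric, and let $Y_l'$ be an independent copy of $Y_l$. Replacing $q_0$ by $q'$ changes $\mathbb E\Phi$ by

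$$
\mathbb E\big[g_l(Y_l')\Phi(Y_l',Y_1,\dots,Y_m)\big]=\mathbb E\big[g_l(Y_l)\Phi(Y_l',Y_1,\dots,Y_m)\big]=\mathbb E\big[g_l(Y_l)\Lambda_l\Phi(Y_0,\dots,Y_m)\big].
$$

The first equality swaps $Y_l$ and $Y_l'$. The second follows by conditioning on $(Y_j)_{j\in I}$. Now average over $l\in I$. ∎

Given $Y_0$ and $(Y_j)_{j\in J}$, the terms of $W$ are independent and centered. When $J=\emptyset$, we have $\Lambda_l=(q_l/q_0)(Y_0)$. Apply this case to the Gaussian reports, with user 1 in the role of index $0$. The terms have fourth moments at most $C$, so

$$
\|X\|_4^2\le C/n.\tag{5}
$$

**Lemma 4.** Suppose that all ratios of two of the densities are at most $K$, and that $\mathbb Eg_l(Y_l)^2\le C_0$ for all $l$.

(a) $\Pr(|\Lambda-1|>1/2)\le2e^{-m/(8K^4)}$.

(b) If $m\ge2$ and $0<t\le m/(6K)$, then

$$\mathbb Ee^{t|\Lambda-1|}\le2e^{12C_0t^2/m}+2m\,e^{tK^2-m/(24K^4)}.$$

*Proof.* By Jensen's inequality, exponential moments of $\Lambda-1$ are bounded by those of $W$. In all cases $|g_l\Lambda_l|\le K^2$. For (a), take $J=\emptyset$ and apply Hoeffding's lemma and Chernoff's bound.

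For (b), take $|I|,|J|\ge m/3$. By (a), all $\Lambda_l\le2$ except with probability $2me^{-m/(24K^4)}$. On the exceptional event, use $|W|\le K^2$. Otherwise each term of $tW$ is at most $1$ in absolute value. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ then bounds the conditional expectation of $e^{\pm tW}$ by $e^{12C_0t^2/m}$. ∎

### A.2 Matching far reports to users

Let $G=\{2,\dots,n\}$. For $i\in G$, write $D=z^{(i)}+u^{(i)}$ with $z^{(i)}\in\mathcal K(D^{x_i})$ and $|u^{(i)}|\le\Delta$.

Let $\mathcal V$ consist of $b/R$, all $x_l/R$, and the unit vectors $u^{(i)}_l/|u^{(i)}_l|$ for all nonzero $u^{(i)}_l$. We measure the size of a report by

$$
N(y)=\max_{e\in\mathcal V}|\langle e,y\rangle| .
$$

This function is 1-Lipschitz. Since $|\mathcal V|\le n^2+1$, its mean under the standard Gaussian law is at most $3w$. By Gaussian concentration, for $|x|\le R$,

$$
p_x(N>s)\le e^{-s^2/8}\qquad\text{whenever }s\ge2R+6w.\tag{6}
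$$

Let $O$ be a list of reports. A *matching* of $O$ into a set $A$ of users is an injection from $O$ to $A$. Its weight is the product of $e^{\langle x_i,y\rangle}$ over the matched pairs. Let $Z_A(O)$ be the total weight of these matchings. For $|O|<n$, the odds that user 1 is matched are

$$
o(O)=\frac{Z_{[n]}(O)}{Z_G(O)}-1=\sum_{y\in O}e^{\langle a,y\rangle}\frac{Z_G(O-y)}{Z_G(O)}.\tag{7}
$$

We will use *switching* three times. Take two matchings $M_1,M_2$ and a vertex covered only by $M_1$. Exchange the two matchings along the path of $M_1\triangle M_2$ that starts at this vertex. For a fixed starting vertex, the operation is injective and preserves the product of the weights. By parity, the path ends either on the same side at a vertex covered only by $M_2$, or on the opposite side at a vertex covered only by $M_1$.

**Lemma 5.** Suppose $N(y)\ge1$ for all $y\in O$, and let $V=\sum_{y\in O}N(y)^2$. If $\kappa V\le1/4$, then $o(O)\le27\kappa V$.

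*Proof.* We may assume $O$ is nonempty. Let $O'$ consist of $r=\lfloor1/(4\kappa V)\rfloor\ge1/(8\kappa V)$ copies of $O$. Then

$$|O'|\le rV\le n/4\le(n-1)/2.$$

*Superadditivity.* For any list $A$ of reports and two further reports $y,y'$,

$$
Z_G(A+y+y')\,Z_G(A)\le Z_G(A+y)\,Z_G(A+y').
$$

Indeed, switch at $y$. No report is covered only by the second matching, so the path ends at a user. Thus the ratio $Z_G(O-y)/Z_G(O)$ can only grow when reports are added to $O$. By (7), $o(O')\ge r\,o(O)$.

*A user who can be duplicated cheaply.* Draw a matching of $O'$ into $G$ with probability proportional to its weight. Some $i\in G$ is covered with probability at most $1/2$.

In $D^{x_i}$, users $1$ and $i$ hold the same record. Let $Z_0$, $Z_1$ and $Z_2$ be the total weights of the matchings of $O'$ into this database that cover neither of them, only $i$, and both, respectively. Then $Z_G(O')=Z_0+Z_1$ and $Z_1\le Z_0$.

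Switching at user 1 gives $Z_2Z_0\le Z_1^2$, since the path ends at a user covered only by the second matching, and this cannot be $i$. The total weight for $D^{x_i}$ is therefore

$$
Z_0+2Z_1+Z_2\le\frac{(Z_0+Z_1)^2}{Z_0}\le2Z_G(O').
$$

*Comparison.* Pad $O'$ with zero vectors to obtain $y\in\mathbb R^{nd}$. For any database $x$, $\operatorname{per}_x(y)$ equals $(n-|O'|)!$ times the total weight of the matchings of $O'$ into $x$. For every permutation $\pi$,

$$
\sum_l\langle u^{(i)}_l,y_{\pi(l)}\rangle\le\sum_l|u^{(i)}_l|\,N(y_{\pi(l)})\le\Delta\sqrt{rV}\le\tfrac12 .
$$

Lemma 1 gives $\operatorname{per}_D(y)\le e^{1/2}\operatorname{per}_{z^{(i)}}(y)\le e^{1/2}\operatorname{per}_{D^{x_i}}(y)$. Hence $o(O')\le2e^{1/2}$, and

$$o(O)\le2e^{1/2}/r\le27\kappa V.\qquad∎$$

### A.3 The exponential moment

**Lemma 6.** There is $c_0>0$, depending only on $\sigma$, such that

$$\mathbb Ee^{tX_-}\le Ce^{Ct^2/n}\qquad\text{for }1\le t\le c_0/\kappa.$$

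*Proof.* Put $\omega=n/t$, so that $e^{288Rw}/c_0\le\omega\le n$. Let

$$
\tau=2R+6w+3+6\sqrt{\log\omega},\qquad T=\{y:N(y)>\tau\}.
$$

Call a report *far* if it lies in $T$, and *near* otherwise. Let $O$ list the far reports, let $U$ be the set of their senders, and put $V=\sum_{y\in O}N(y)^2$. The quantities $|U|$ and $V$ are determined by $\mathcal S$.

Put $\eta=e^{-\tau^2/8}\le\min\{1/2,1/\omega\}$. By (6), $p_x(T)\le\eta$ for $|x|\le R$. Integrating (6) gives

$$\mathbb E\big[e^{N(Y_i)^2/16};\,Y_i\in T\big]\le2e^{-\tau^2/16}\le2\omega^{-2}.$$

By independence,

$$
\mathbb Ee^{V/16}\le e^{2t^2/n}.\tag{8}
$$

Given $U$, the near reports are independent of each other and of the far ones. Their densities are $q_{x_i}$, where $q_x=p_x(\cdot\mid T^c)$. For $x\in\{b,x_1,\dots,x_n\}$, these densities satisfy the hypotheses of Lemma 4 with

$$
K=2e^{2R\tau+R^2/2},\qquad C_0=8e^{4R^2}.
$$

We have $\log K\le C+12Rw+12R\sqrt{\log\omega}$ and $12Rw\le(\log\omega)/24$. So $K\le\omega^{1/12}$ once $c_0$ is small.

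If $\kappa V>1/4$, then $X_-\le4\kappa V$. In the next two steps we assume $\kappa V\le1/4$, which implies $|U|\le n/4$.

*User 1 sent a far report.* The posterior probability of $U$ given $\mathcal S$ is proportional to the total weight of the matchings of $O$ onto $U$, multiplied by

$$
H(U)=e^{-\sum_{i\in U}|x_i|^2/2}\operatorname{perm}\big(p_{x_i}(y)\big)_{i\notin U,\ y\text{ near}},
$$

where $\operatorname{perm}$ is the matrix permanent.

For $U\ni1$ and $i\notin U$, let $\Lambda_{U,i}$ be the likelihood ratio of the multiset of near reports, sent by the users outside $U$, when $q_{x_i}$ is replaced by $q_a$. Call $U$ *good* if $\Lambda_{U,i}\ge1/2$ for all $i\notin U$. For good $U$,

$$
H(U-1+i)=e^{(|a|^2-|x_i|^2)/2}\,\frac{p_a(T^c)}{p_{x_i}(T^c)}\,\Lambda_{U,i}\,H(U)\ge\tfrac14e^{-R^2/2}H(U).
$$

Take a matching $M_1$ of $O$ onto a good $U\ni1$, and any matching $M_2$ of $O$ into $G$. Switch at user 1. The first matching then has user set $U-1+i$ for some $i\notin U$, and the second covers user 1.

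Sum over all such pairs, giving the first matching the extra factor $H$. The second matching contributes $Z_G(O)$ before switching, and at most $Z_{[n]}(O)-Z_G(O)$ afterwards. Together with Lemma 5, this gives

$$
\Pr(1\in U,\ U\text{ good}\mid\mathcal S)\le4e^{R^2/2}\,o(O)\le C\kappa V.\tag{9}
$$

*User 1 sent a near report.* For $U\not\ni1$, let $\Lambda_U$ be the likelihood ratio of the multiset of near reports when user 1's density $q_a$ is replaced by $q_b$. Then

$$
\mathbb E\Big[\frac{p_b}{p_a}(Y_1)\,\Big|\,\mathcal S,U\Big]=\frac{p_b(T^c)}{p_a(T^c)}\Lambda_U\ge1-\eta-|\Lambda_U-1|.\tag{10}
$$

*Combining the cases.* We have $-X=\mathbb E[1-(p_b/p_a)(Y_1)\mid\mathcal S]$, and the integrand is at most $1$. By (9) and (10), whatever the value of $V$,

$$
X_-\le C\kappa V+\eta+\mathbb E[\xi\mid\mathcal S],\tag{11}
$$

where

$$
\xi=\mathbf 1_{|U|\le n/4}\big(\mathbf 1_{1\in U,\ U\text{ not good}}+\mathbf 1_{1\notin U}|\Lambda_U-1|\big).
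$$

Condition on $U$ with $|U|\le n/4$. Lemma 4 applies with $n/3\le m\le n$, and $2t\le m/(6K)$ when $c_0$ is small. Use part (a) and a union bound over $i$ if $1\in U$, and part (b) otherwise. In either case,

$$
\mathbb E[e^{2t\xi}\mid U]\le2e^{Ct^2/n}+2n\exp\big(2tK^2-n/(72K^4)\big).
$$

Here $tK^2\le n\omega^{-5/6}$, while $n/K^4\ge n\omega^{-1/3}\ge n^{2/3}$. For small $c_0$, the last term is at most $2ne^{-cn^{2/3}}\le C$.

Finally, (11) and the Cauchy–Schwarz and Jensen inequalities give

$$
\mathbb Ee^{tX_-}\le e^{t\eta}\big(\mathbb Ee^{2Ct\kappa V}\big)^{1/2}\big(\mathbb Ee^{2t\xi}\big)^{1/2}.
$$

We have $t\eta\le t^2/n$, and $2Ct\kappa\le1/16$ for small $c_0$. The lemma follows from (8). ∎

### A.4 From the exponential moment to RDP

Let $\lambda\le c/\kappa$, and put $t=\max\{\lambda-1,1\}\le\lambda$. For $X\ge-1/2$, Taylor's formula and the bound $(1-X_-)^{-1}\le e^{2X_-}$ give

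$$
L^t=(1+X)^{-t}\le1-tX+4t^2X^2e^{2tX_-}.
$$

For $X<-1/2$, the right side is positive and $4X^2\ge1$. Since $\mathbb EX=0$, Hölder's inequality yields

$$
\mathbb EL^t\le1+4\|X\|_4^2\Big[t^2\big(\mathbb Ee^{4tX_-}\big)^{1/2}+\big(\mathbb EL^{4t}\big)^{1/4}\Pr(X_->1/2)^{1/4}\Big].\tag{12}
$$

Apply Lemma 6 at $t_0=c_0/\kappa\le c_0n$. After decreasing $c_0$ if necessary,

$$
\Pr(X_->1/2)\le Ce^{-t_0/2+Ct_0^2/n}\le Ce^{-t_0/4}.
$$

Since $t\Delta^2\le1$, the upper bound in Theorem 1 gives $\mathbb EL^{4t}\le e^{Ct}$. We have $t/t_0\le c/c_0$. Choose $c$ small enough that $4t\le t_0$ and the second term in the brackets of (12) is bounded by a constant. Then (5) and Lemma 6 give

$$
\mathbb EL^t\le1+\frac{Ct^2}n\,e^{Ct^2/n}\le e^{2Ct^2/n}.
$$

Therefore $D_\lambda(P\|Q)\le D_{t+1}(P\|Q)\le C\lambda/n$, uniformly in $b$.

For the lower bound, return to the original units. The sum of the reports is Gaussian with covariance $n\sigma^2I_d$. Post-processing gives $D_\lambda(P\|Q)\ge\lambda|a-b|^2/(2n\sigma^2)$, and some $b$ in the unit ball has $|a-b|\ge1$. ∎
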